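# Sequential sample acquisition for heteroscedastic PCA with unknown signal variances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Samples for principal component analysis (PCA) often come from sources that differ in noise level and cost. Hong and Balzano showed that an extreme point of the constraint polyhedron is the best fixed design for estimating one component of known variance by optimally weighted PCA. This paper allows unknown signal variances, sequential acquisition, arbitrary estimators and several components at once. For Gaussian data with known noise variances, in the high-dimensional limit, we characterize exactly which recovery targets can be met with high probability. When the signal variances are known, the extreme point design is optimal among all strategies. When they are unknown, multiplying the resources by 3/2 always suffices to match that design on a given component, and no smaller constant does. A fixed design can require a factor arbitrarily close to the number of sources.**

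***Index Terms*—heterogeneous quality, large-dimensional data, principal component analysis, sequential design, contiguity**

## I. Introduction

A sensor network may combine a few precise instruments with many cheap, noisy ones. To recover principal components from such data, one must decide how much to buy from each source. Hong and Balzano [1] studied this decision for optimally weighted PCA [2], [3] under linear resource constraints. Their main theorem says that the asymptotic recovery of one component is maximized at an extreme point of the constraint polyhedron.

Which extreme point is best depends on the signal variance, and this is rarely known before any data are collected. A small pilot study does not remove the difficulty. In high dimensions a component is hidden below a spectral threshold [4], so learning its variance uses a nonvanishing share of the resources, possibly on the wrong sources.

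We therefore ask: *what recovery can be guaranteed if each sample may be chosen in light of the earlier ones, any estimator may be used, and the signal variances are unknown?* For Gaussian data with known noise variances, Theorem 1 reduces this question to a deterministic condition on increasing paths of designs. It contains the theorem of [1] as the case of one target component and known variances. Theorem 2 shows that the worst-case price of not knowing a component's variance is a factor of exactly 3/2 in resources.

The closest work besides [1] concerns fixed datasets. Behne and Reeves [5] proved that optimally weighted PCA is asymptotically Bayes optimal for one Gaussian component. Onatski, Moreira and Hallin [6] proved contiguity below the threshold for homoscedastic data. Our two lemmas are the versions of these facts that we need. Budgeted collection from biased sources is studied in [7], and sequential choice of the sample size for PCA in [8]. We know of no earlier result on sequential choice among sources for PCA in this regime.

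Section II gives the model and Section III states the results. Sections IV and V contain an example and case studies. Sections VI and VII prove the two theorems.

## II. Data model and optimally weighted PCA

Source $\ell\in\{1,\dots,L\}$ supplies independent samples from

$$\mathcal N\Big(0,\ \sum_{i=1}^k\lambda_iu_iu_i^{\mathsf H}+v_\ell I_d\Big),$$

which are either real or circularly symmetric complex. The components $U=(u_1,\dots,u_k)$ are orthonormal and unknown. The numbers $k$, $L$ and $v_\ell>0$ are known and stay fixed as $d\to\infty$. The *scenario* $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$ is known only to lie in a nonempty compact set $\Lambda\subset\{\lambda_1>\dots>\lambda_k>0\}$.

A *design* $c\in\mathbb R_+^L$ takes $\lfloor dc_\ell\rfloor$ samples from source $\ell$. The constraint polyhedron $\mathcal P=\{c\in\mathbb R_+^L:Ac\preceq b\}$ is bounded and contains a nonzero point. Define

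$$G_c(s):=\sum_\ell\frac{c_\ell}{v_\ell(v_\ell+s)},\qquad T(c):=G_c(0),\qquad T^\star:=\max_{c\in\mathcal P}T(c).$$

Let $\bar r(c,\lambda)$ be the root $x\in(0,1)$ of $\lambda^2(1-x)G_c(\lambda x)=1$ if $\lambda^2T(c)>1$, and zero otherwise. This is the objective of [1]. It is continuous, and for $x\in(0,1)$,

$$\bar r(c,\lambda)\ge x\iff\lambda^2(1-x)\,G_c(\lambda x)\ge1.\tag{1}$$

The condition on the right is linear in $c$.

Weighted PCA uses the eigenvectors $\hat u_i$ of $d^{-1}\sum_\ell w_\ell Y_\ell Y_\ell^{\mathsf H}$, where $Y_\ell$ holds the samples from source $\ell$. The optimal weights are $w_\ell(\lambda):=\lambda/(v_\ell(v_\ell+\lambda))$. We use the following result, with unused sources omitted.

**Fact 1** ([3, Theorems 1 and 6]; see also [2])**.** *Fix a design and positive weights, and put $a_\ell=w_\ell v_\ell$ and $\phi(x)=x\big(1+\sum_\ell c_\ell a_\ell/(x-a_\ell)\big)$. Let $\xi_0$ be the largest root of $\phi'(x)=1-\sum_\ell c_\ell a_\ell^2/(x-a_\ell)^2$, and let $\xi(\lambda)$ be the largest root of $\lambda\sum_\ell c_\ell w_\ell/(x-a_\ell)=1$. Almost surely:*

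*(a) The $i$th eigenvalue converges to $\phi(\max\{\xi_0,\xi(\lambda_i)\})$.*

*(b) If $\xi:=\xi(\lambda_i)>\xi_0$, then $|u_i^{\mathsf H}\hat u_i|^2\to\phi'(\xi)\big/\big(\xi\lambda_i\sum_\ell c_\ell w_\ell/(\xi-a_\ell)^2\big)$. If $\bar r(c,\lambda_i)>0$, the weights $w(\lambda_i)$ satisfy this condition and the limit is $\bar r(c,\lambda_i)$.*

A *strategy* specifies a procedure for each $d$. Using the past samples and an independent random seed, the procedure repeatedly requests a sample from some source or stops. It then outputs arbitrary unit vectors $\hat u_1,\dots,\hat u_k$. Its final counts $N$ must always satisfy $\operatorname{dist}(N/d,\mathcal P)\le\epsilon_d$ for a deterministic sequence $\epsilon_d\to0$, which allows for rounding.

A *target* is a continuous map $f:\Lambda\to[0,1)^k$. It is *attainable* if for every $\epsilon>0$ some strategy satisfies

$$\inf_U\Pr\nolimits_{\boldsymbol\lambda,U}\big(|u_i^{\mathsf H}\hat u_i|^2\ge f_i(\boldsymbol\lambda)-\epsilon\big)\to1\qquad\text{for all }\boldsymbol\lambda\in\Lambda\text{ and all }i.$$

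## III. Main results: optimal sequential acquisition

The linear function $T$ acts as a clock: component $i$ becomes visible when $T(c)$ passes $\lambda_i^{-2}$. The part of a scenario that is visible at time $t$ is

$$\boldsymbol\lambda^{[t]}:=\big(\max\{\lambda_i,t^{-1/2}\}\big)_{i=1}^k.$$

At $t=0$ this is the same for all scenarios, and $\boldsymbol\lambda^{[\infty]}=\boldsymbol\lambda$.

A *path* is an entrywise nondecreasing map $\gamma:[0,\infty)\to\mathbb R_+^L$ with finite endpoint $\gamma(\infty)$ and

$$T(\gamma(t))=\min\{t,T(\gamma(\infty))\}.$$

A *plan* assigns to each scenario a path $\gamma^{\boldsymbol\lambda}$ ending in $\mathcal P$, subject to

$$\boldsymbol\lambda^{[t]}=\boldsymbol\mu^{[t]}\ \Longrightarrow\ \gamma^{\boldsymbol\lambda}(t)=\gamma^{\boldsymbol\mu}(t).\tag{2}$$

This is a nonanticipativity condition, as in stochastic programming [9]. For distinct scenarios, the left side holds exactly on an interval $[0,\sigma]$, and we call $\sigma$ their *separation time*. Let $t_{\boldsymbol\lambda}\le\lambda_k^{-2}$ be the supremum of the separation times between $\boldsymbol\lambda$ and the other scenarios, or zero if there are none.

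**Theorem 1** (Optimal sequential acquisition)**.** *In the model of Section II:*

*(a) A target $f$ is attainable if and only if some plan satisfies*

$$\bar r\big(\gamma^{\boldsymbol\lambda}(\infty),\lambda_i\big)\ge f_i(\boldsymbol\lambda)\qquad\text{for all }\boldsymbol\lambda\in\Lambda\text{ and all }i.\tag{3}$$

*(b) Attainable targets are attained by weighted PCA, with a number of acquisition batches that does not grow with $d$.*

*(c) Let $m(\boldsymbol\lambda):=\max\{1,\#\{i:f_i(\boldsymbol\lambda)>0\}\}$. The plan in (3) can be chosen so that each endpoint lies in a face of dimension at most $m(\boldsymbol\lambda)-1$ of the residual polyhedron*

$$\mathcal P_{\boldsymbol\lambda}:=\{c\in\mathcal P:c\succeq\gamma^{\boldsymbol\lambda}(t_{\boldsymbol\lambda})\}.$$

*For one target component, it is thus an extreme point of $\mathcal P_{\boldsymbol\lambda}$.*

An oracle that knows $\lambda_i$ and uses the design of [1] obtains $\rho^\star(\lambda_i):=\max_{c\in\mathcal P}\bar r(c,\lambda_i)$. The *oracle target* for component $i$ is $f_i(\boldsymbol\lambda)=\rho^\star(\lambda_i)$, with the other entries zero. We now let a strategy compete with this oracle using $\alpha\mathcal P$, that is, with every budget and supply limit multiplied by $\alpha$.

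**Theorem 2** (Price of an unknown signal variance)**.** *In the model of Section II:*

*(a) For every $\mathcal P$, $\Lambda$ and $i$, the oracle target is attainable under $\frac32\mathcal P$.*

*(b) For $L\ge2$ and $\alpha<\frac32-\frac1{2L}$, there is an instance with $k=1$, $L$ sources and one budget constraint in which the oracle target is not attainable under $\alpha\mathcal P$.*

*(c) For $L\ge2$ and $\alpha<L$, there is such an instance in which no fixed design in $\alpha\mathcal P$ attains the oracle target, whatever the estimator.*

*Remark 1* (Scope). The impossibility statements use Gaussianity. They concern guarantees that hold with probability tending to one, and we do not characterize expected recovery when $\boldsymbol\lambda$ is unknown. The instances in (b) and (c) are worst cases, with widely separated noise variances and small oracle recovery.

## IV. Illustrative example

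Take the example of [1, Section IV], where $v=(2,1)$, and let $k=1$. In units of $d$, the constraints are

$$c_1\le1.8,\qquad c_2\le0.9,\qquad c_1+3c_2\le3.$$

The undominated extreme points are $c'=(0.3,0.9)$ and $c''=(1.8,0.4)$. Their functions $G$ cross only at $s=1$, where both equal $1/2$. By (1), $c'$ is optimal for $\lambda\le2$ and $c''$ is optimal for $\lambda\ge2$.

Both designs contain $(0.3,0.4)$, whose clock value is $0.475>2^{-2}$. Let every path go to this point and then continue to the appropriate extreme point. Scenarios with different paths separate before time $1/4$, so (2) holds. Hence *the oracle target is attainable for every $\Lambda$, with no extra resources*.

Now remove the two supply limits and let $\Lambda=\{4,3/2\}$. The unique optimal designs are $(3,0)$ for $\lambda=4$ and $(0,1)$ for $\lambda=3/2$. Paths to these points cannot agree until time $1/16$. In this case *no strategy attains the oracle target*.

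## V. Case studies and insights

### A. Known signal variances

**Corollary 3.** *Let $\Lambda=\{\boldsymbol\lambda\}$.*

*(a) The largest attainable target for component $i$, over all strategies and estimators, is $\rho^\star(\lambda_i)$. Optimally weighted PCA attains it with a fixed design at an extreme point of $\mathcal P$.*

*(b) Every attainable target with $m\ge1$ nonzero entries is attained by a fixed design in a face of $\mathcal P$ of dimension at most $m-1$. This bound is sharp for every $m$.*

Here $t_{\boldsymbol\lambda}=0$ and $\mathcal P_{\boldsymbol\lambda}=\mathcal P$, so the corollary follows from Theorem 1 and Fact 1. Sharpness is proved in Section VII.

The extreme points need not be enumerated as in [1]. By (1), standard quasiconvex bisection [10, Section 4.2.5] finds one within $\epsilon$ of optimal using $O(\log(1/\epsilon))$ linear programs.

### B. Finitely many scenarios

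**Corollary 4.** *Let $k=1$, $\Lambda=\{\lambda^{(1)}>\dots>\lambda^{(S)}\}$ and $\tau_j=(\lambda^{(j)})^{-2}$. A target $f$ is attainable if and only if, for some $J\le S$, there are $p^1,\dots,p^{J-1}$ and $c^1,\dots,c^J\in\mathcal P$ with*

$$0\preceq p^1\preceq\dots\preceq p^{J-1}\preceq c^J,\qquad T(p^j)=\tau_j\ \text{ and }\ p^j\preceq c^j\quad(j<J),$$

$$\bar r\big(c^{\min\{j,J\}},\lambda^{(j)}\big)\ge f(\lambda^{(j)})\quad(j\le S).$$

*By (1), attainability is thus decided by $S$ linear programs with $O(LS)$ variables each.*

*Proof.* Given these points, let scenario $j<J$ follow the polygon $0,p^1,\dots,p^j,c^j$. Let the others follow $0,p^1,\dots,p^{J-1},c^J$. This is a plan satisfying (3).

Conversely, take such a plan and let $\gamma$ be the path of $\lambda^{(S)}$. Let $J$ be the first $j$ with $T(\gamma(\infty))<\tau_j$, or $S$ if there is none. For $j<J$, take $p^j=\gamma(\tau_j)$ and let $c^j$ be the endpoint of scenario $j$. By (2), every scenario $j\ge J$ ends at $c^J:=\gamma(\infty)$. □

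## VI. Proof of main result (Theorem 1)

Stage 1 proves two lemmas about fixed designs. Stage 2 extracts a plan from any successful strategy, Stage 3 implements any plan, and Stage 4 locates the endpoints. Write $\mathbb P_{\boldsymbol\lambda}$ for the law under scenario $\boldsymbol\lambda$ with $U$ uniformly distributed.

### Stage 1: Fixed designs

Fix a design $c$ with positive entries.

**Lemma 5.** *For every $\epsilon>0$ and every randomized estimator with $\|\hat u\|\le1$,*

$$\mathbb P_{\boldsymbol\lambda}\big(|u_i^{\mathsf H}\hat u|^2>\bar r(c,\lambda_i)+\epsilon\big)\to0.$$

**Lemma 6.** *If $\boldsymbol\lambda^{[t]}=\boldsymbol\mu^{[t]}$ for some $t>T(c)$, the laws of the data under $\mathbb P_{\boldsymbol\lambda}$ and $\mathbb P_{\boldsymbol\mu}$ are mutually contiguous. That is, a sequence of events has vanishing probability under one law exactly when it does under the other.*

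*Reduction to one component.* Reveal all components but one, and complete them to a random orthonormal basis. In this basis, the data along the revealed components are independent of the other $p=d-O(1)$ coordinates. Those coordinates follow the one-component model with a uniform direction $u$.

For Lemma 5, this reduces the claim to $k=1$. For Lemma 6, delete the components of variance at most $t^{-1/2}$ one at a time. Both scenarios reduce to the same model. At each deletion, the two laws arise from the one-component law $P$ and the pure-noise law $Q$ by a common randomization, which preserves contiguity. It therefore suffices to compare $P$ and $Q$ when $\lambda^2T(c)<1$.

Scale each sample to have unit noise variance, and call the resulting matrix $X=(x_j)$. Put $\theta_j=\lambda/v_\ell$ if $x_j$ comes from source $\ell$. Let $\beta=1$ for real data and $\beta=2$ for complex data. The likelihood ratio of direction $u$ against $Q$ is

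$$\mathcal L_u(X)=\prod_j(1+\theta_j)^{-\beta/2}\exp\Big(\frac\beta2\,\frac{\theta_j}{1+\theta_j}\,|u^{\mathsf H}x_j|^2\Big),$$

and $\mathcal L:=dP/dQ$ is its average over $u$.

Use coordinates $u(1),\dots,u(p)$ in the eigenbasis of the optimally weighted covariance. The posterior $\pi$ of $u$ then has the Bingham density proportional to $\exp(\sum_j\sigma_j|u(j)|^2)$, with $\sigma_1\ge\dots\ge\sigma_p$. Given their moduli, the coordinates have independent uniform signs or phases.

*Proof of Lemma 5.* Let $\varphi$ be convex and nondecreasing on $[0,\infty)$. We claim that

$$\mathbb E_\pi\varphi(|a^{\mathsf H}u|)\le\mathbb E_\pi\varphi(|u(1)|)\qquad\text{whenever }\|a\|\le1.\tag{4}$$

For quadratic $\varphi$, see [11].

Condition on all coordinates except $1$ and $j$. Then $(u(1),u(j))=\varrho\omega$, where $\varrho$ is fixed and the unit vector $\omega$ has a density that is a nondecreasing function of $|\omega_1|$. Write $a^{\mathsf H}u=\varrho\,\tilde a^{\mathsf H}\omega+z$ with $\tilde a=(a(1),a(j))$.

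Averaging over a common sign or phase $\zeta$ of $\omega$ shows that the conditional expectation is $\mathbb E\,\psi(|\tilde a^{\mathsf H}\omega|)$, where $\psi(y)=\mathbb E_\zeta\varphi(|\varrho\zeta y+z|)$. The function $\psi$ is even and convex, so it is nondecreasing on $[0,\infty)$. For uniform $\omega$, the variables $|\tilde a^{\mathsf H}\omega|$ and $\|\tilde a\||\omega_1|$ have the same law. By the Hardy–Littlewood rearrangement inequality, replacing $\tilde a$ by $(\|\tilde a\|,0)$ cannot decrease the expectation. Doing this for $j=2,\dots,p$ proves (4).

If $\bar r:=\bar r(c,\lambda)>0$, take $\varphi(y)=(y-\sqrt{\bar r})_+$. The right side of (4), averaged over the data, tends to zero by Fact 1(b). Markov's inequality gives the lemma. If $\bar r=0$, apply this conclusion to larger designs with arbitrarily small positive $\bar r$. □

*Proof of Lemma 6.* One direction is a conditioned second moment argument, as in [12]. The other adapts Talagrand's lower-tail argument for spin-glass partition functions [13, Section 2.2]. Constants below do not depend on $p$.

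*(Restricted second moment.)* Put $q=u^{\mathsf H}u'$. Since $\sum_j\theta_j^2/p\to\lambda^2T(c)<1$, there are $\epsilon>0$ and $s<1$ such that, for large $p$ and $|q|\le\epsilon$,

$$\mathbb E_Q\mathcal L_u\mathcal L_{u'}=\prod_j(1-\theta_j^2|q|^2)^{-\beta/2}\le e^{s\beta p|q|^2/2}.$$

For independent uniform $u,u'$, the variable $|q|^2$ has law $\mathrm{Beta}(\beta/2,\beta(p-1)/2)$. So the moments of $\beta p|q|^2/2$ are at most those of a $\mathrm{Gamma}(\beta/2,1)$ variable. It follows that, for a constant $K$,

$$Z:=\mathcal L^2\,\mathbb E_{\pi\otimes\pi}\big[(1+p|q|^2)\mathbf 1\{|q|\le\epsilon\}\big]\quad\text{satisfies}\quad\mathbb E_QZ\le K.\tag{5}$$

*(Delocalization.)* Let $C=\mathbb E_\pi uu^{\mathsf H}$. A posterior draw is a randomized estimator, so Lemma 5 gives $\mathbb E_P\|C\|_F^2\to0$.

For $l<j$, condition on all coordinates except $l$ and $j$. The fraction $x=|u(j)|^2/(|u(l)|^2+|u(j)|^2)$ has the $\mathrm{Beta}(\beta/2,\beta/2)$ law tilted by a nonincreasing function. Without the tilt, $\mathbb Ex^2/\mathbb Ex\le3/4$, and the tilt cannot increase this ratio. Therefore

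$$\mathbb E_\pi|u(j)|^4\le3\,\mathbb E_\pi|u(j)|^2|u(l)|^2,$$

which also holds for $l=j$. Summing over $l\le j$ gives $j\,\mathbb E_\pi|u(j)|^4\le3C_{jj}$. By Cauchy–Schwarz, $\mathbb E_\pi\sum_j|u(j)|^4\le4\|C\|_F$.

For a large constant $K_1$, the event

$$\mathcal G:=\{\|C\|_F\le\epsilon^2/48,\ \|X\|_{\rm op}^2\le K_1p\}$$

has $P(\mathcal G)\to1$. On $\mathcal G$, the set $B=\{u:\sum_j|u(j)|^4\le\epsilon^2/6\}$ has $\pi(B)\ge1/2$. Let $\nu=\pi(\cdot\mid B)$ and $C_\nu=\mathbb E_\nu uu^{\mathsf H}$.

Under $\nu\otimes\nu$, given the moduli, $q$ is a sum with independent uniform signs or phases. Its second moment is $V=\sum_j|u(j)|^2|u'(j)|^2\le\epsilon^2/6$, and its fourth moment is at most $3V^2$. So the event $|q|>\epsilon$ has probability at most $1/6$ and contributes at most $V/2$ to the second moment. Since $\mathbb E_{\nu\otimes\nu}V=\|C_\nu\|_F^2$, we obtain

$$\mathcal L^2\big(1+p\|C_\nu\|_F^2\big)\le8Z\qquad\text{on }\mathcal G.\tag{6}$$

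*(First direction.)* By (5), (6) and Cauchy–Schwarz, every event $E$ satisfies

$$P(E\cap\mathcal G)\le\sqrt{8K\,Q(E)}.\tag{7}$$

Hence $Q(E)\to0$ implies $P(E)\to0$.

*(Second direction.)* Let $\mathcal H=\mathcal G\cap\{\mathcal L\ge1/4\}\cap\{Z\le128K^2\}$. We have $P(\mathcal L<1/4)\le1/4$. Markov's inequality and (7) give $P(\mathcal G\cap\{Z>128K^2\})\le1/4$. So $P(\mathcal H)\ge1/3$ for large $p$, and (7) gives $Q(\mathcal H)\ge1/(72K)$.

On $\mathcal H$, (6) bounds $p\|C_\nu\|_F^2$ by a constant. For $X\in\mathcal H$ and any $\Delta$, convexity of $\log\mathcal L_u$ and Jensen's inequality under $\nu$ give

$$\mathcal L(X+\Delta)\ge\mathcal L(X)\,\pi(B)\,e^{-\beta\|\Delta\|_F\|C_\nu\|_F\|X\|_{\rm op}}\ge\tfrac18e^{-K_2\|\Delta\|_F}.$$

By Gaussian concentration, for each $\eta>0$ there is a constant $R$ such that the $R$-neighborhood of $\mathcal H$ has $Q$-probability at least $1-\eta$. Thus $Q(E)\le\eta+8e^{K_2R}P(E)$, and $P(E)\to0$ implies $Q(E)\to0$. □

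### Stage 2: Every attainable target has a plan

Fix $\epsilon>0$ and a strategy that meets $f$ with tolerance $\epsilon$. Generate an infinite list of samples for each source in advance, and let the strategy read each list in order. This is the reward-stack coupling used for bandits [14, Section 4.6].

Consider a count vector $N'$ at which the strategy stops, or at which it first reaches a given clock value. For grid points $c\in\{\delta,2\delta,\dots\}^L$, define

$$E_c:=\{c_\ell-\delta\le N'_\ell/d<c_\ell\text{ for all }\ell\}.$$

Only finitely many of these events can occur, and their number does not grow with $d$. The event $E_c$, and the run up to $N'$ on that event, are determined by the seed and the data of the *fixed* design $c$.

Take $N'=N$ and apply Lemma 5 to each cell, with $\delta$ small. By uniform continuity of $\bar r$, with probability tending to one we have $|u_i^{\mathsf H}\hat u_i|^2\le\bar r(N/d,\lambda_i)+\epsilon$. Hence

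$$\mathbb P_{\boldsymbol\lambda}\big(\bar r(N/d,\lambda_i)\ge f_i(\boldsymbol\lambda)-2\epsilon\big)\to1.\tag{8}$$

Interpolate the successive counts linearly, divide by $d$, and parametrize by the clock. This gives a random path $\gamma_d$. Every path is Lipschitz with constant $\max_\ell v_\ell^2$ in each coordinate. So the paths with $T(\gamma(\infty))\le T^\star+1$ form a compact space $\mathcal K$ in the uniform metric, and $\gamma_d\in\mathcal K$ for large $d$.

Fix a finite $\Lambda_0\subseteq\Lambda$. Pass to a subsequence along which the law of $\gamma_d$ converges weakly under each $\mathbb P_{\boldsymbol\lambda}$, $\boldsymbol\lambda\in\Lambda_0$. Let $\mathcal S_{\boldsymbol\lambda}$ be the support of the limit. By (8), its paths end in $\mathcal P$ and satisfy (3) up to $2\epsilon$.

*Claim.* If $\boldsymbol\lambda^{[t]}=\boldsymbol\mu^{[t]}$, every $\gamma\in\mathcal S_{\boldsymbol\lambda}$ agrees on $[0,t]$ with some member of $\mathcal S_{\boldsymbol\mu}$.

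Suppose not. By compactness and the Lipschitz bound, there are $s<t$ and $\eta>0$ such that $\gamma$ is at distance more than $\eta$ from every member of $\mathcal S_{\boldsymbol\mu}$, already on $[0,s]$. Let

$$E:=\Big\{\sup_{[0,s]}\|\gamma_d-\gamma\|\le\eta\Big\}.$$

The portmanteau theorem gives $\liminf\mathbb P_{\boldsymbol\lambda}(E)>0$ and $\mathbb P_{\boldsymbol\mu}(E)\to0$.

Let $N'$ be the counts when the clock first reaches $s$, or the final counts if it never does. For small $\delta$ and large $d$, every cell that can occur has $T(c)<t$. Each $E\cap E_c$ is determined by the seed and the data of design $c$. Lemma 6 then gives $\mathbb P_{\boldsymbol\lambda}(E\cap E_c)\to0$. Summing over the cells is a contradiction, and the claim follows.

Now choose paths $\gamma^{\boldsymbol\lambda}\in\mathcal S_{\boldsymbol\lambda}$ for $\boldsymbol\lambda\in\Lambda_0$, one at a time. For each new $\boldsymbol\lambda$, take an earlier $\boldsymbol\mu$ with the largest separation time from it. By the claim, $\gamma^{\boldsymbol\lambda}$ can be chosen to agree with $\gamma^{\boldsymbol\mu}$ until that time. If another earlier scenario $\boldsymbol\mu'$ has $\boldsymbol\mu'^{[t]}=\boldsymbol\lambda^{[t]}$, then also $\boldsymbol\mu^{[t]}=\boldsymbol\lambda^{[t]}$. So (2) is preserved.

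Thus, for each finite $\Lambda_0$ and each $\epsilon$, there is a plan on $\Lambda_0$ satisfying (3) up to $2\epsilon$. These requirements define closed subsets of the compact product $\mathcal K^\Lambda$ with the finite intersection property. A point in their intersection is a plan satisfying (3).

### Stage 3: Every plan can be implemented

*(Estimating the visible variances.)* Suppose the current design has $T(c)=t>0$, and use the weights $w(t^{-1/2})$. Then $a_\ell<1$, and substitution in Fact 1 shows that $\xi_0=\xi(t^{-1/2})=1$. The function $\xi$ is strictly increasing, and so is $\phi$ on $[1,\infty)$. The limit of the $i$th eigenvalue is therefore a continuous, strictly increasing function of $\max\{\lambda_i,t^{-1/2}\}$. Inverting it gives a consistent estimate of $\boldsymbol\lambda^{[t]}$.

*(Running ahead of the plan.)* Fix a small $\delta>0$ and $c^\circ\in\mathcal P$ with $T(c^\circ)=T^\star$. Set

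$$t_0=0,\qquad t_{j+1}=\delta T^\star+(1-\delta)t_j\quad(j<J),\qquad t_{J+1}=\infty,$$

with $J\ge1$ large enough that $T^\star-t_J\le\delta$. If $T(\gamma(t_j))=t_j$ and $j<J$, the design $\delta c^\circ+(1-\delta)\gamma(t_j)$ has clock value $t_{j+1}$. It thus reveals what is needed for the next step.

*(A finite decision tree.)* A plan may be discontinuous in the scenario, so we cannot simply insert estimates. Instead we define radii $\eta_j(\boldsymbol\mu)>0$ by backward induction. Say that $\boldsymbol\mu$ *covers* $\boldsymbol\lambda$ at level $j$ if $\|\boldsymbol\lambda^{[t_j]}-\boldsymbol\mu^{[t_j]}\|<\eta_j(\boldsymbol\mu)$. At level $0$, every scenario covers every other. Start with $\eta_{J+1}=\delta$.

For $j\le J$, the set $F=\{\boldsymbol\mu'\in\Lambda:\boldsymbol\mu'^{[t_j]}=\boldsymbol\mu^{[t_j]}\}$ is compact. Choose finitely many of its members, the *children* of $\boldsymbol\mu$, that together cover $F$ at level $j+1$. The scenarios they leave uncovered form a compact set disjoint from $F$. So for small enough $\eta_j(\boldsymbol\mu)$, every scenario covered by $\boldsymbol\mu$ at level $j$ is covered by a child at level $j+1$. Any root $\boldsymbol\mu_0\in\Lambda$ now generates a finite tree.

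**Algorithm 1** Sequential sample acquisition

1. Set $\boldsymbol\mu=\boldsymbol\mu_0$. For $j=0,\dots,J-1$:
   - Enlarge the dataset to the design $\delta c^\circ+(1-\delta)\gamma^{\boldsymbol\mu}(t_j)$.
   - If $T(\gamma^{\boldsymbol\mu}(t_j))<t_j$, go to step 2.
   - Compute the estimate $\hat{\boldsymbol\lambda}$ of $\boldsymbol\lambda^{[t_{j+1}]}$. Replace $\boldsymbol\mu$ by a child $\boldsymbol\mu'$ maximizing $\eta_{j+1}(\boldsymbol\mu')-\|\hat{\boldsymbol\lambda}-\boldsymbol\mu'^{[t_{j+1}]}\|$.
2. Enlarge the dataset to $c=\delta c^\circ+(1-\delta)\gamma^{\boldsymbol\mu}(\infty)$.
3. Estimate $\boldsymbol\lambda^{[T(c)]}$ and round its entries to a fixed fine grid. Return the $i$th eigenvector for the weights $w(\hat\lambda_i)$, for each $i$.

The designs increase by (2), and $c\in\mathcal P$ by convexity. Only finitely many designs and weights can occur, so Fact 1 holds for all of them at once.

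If the current node covers the true $\boldsymbol\lambda$, then some child covers it with a positive margin. By consistency, the selected child covers it too, with probability tending to one. Consequently the last node $\boldsymbol\mu$ has a descendant $\boldsymbol\mu'$ with $\|\boldsymbol\mu'-\boldsymbol\lambda\|<\delta$.

The paths of $\boldsymbol\mu$ and $\boldsymbol\mu'$ either end at the same point or agree until $t_J\ge T^\star-\delta$. In both cases $c$ is within $O(\delta)$ of $\gamma^{\boldsymbol\mu'}(\infty)$. By (3) and uniform continuity of $\bar r$ and $f$, a small enough $\delta$ ensures $\bar r(c,\lambda_i)\ge f_i(\boldsymbol\lambda)-\epsilon/3$, uniformly over $\Lambda$.

If $\bar r(c,\lambda_i)<\epsilon/3$, the guarantee is trivial. The remaining values of $\lambda_i$ form a compact set, on which $\lambda_i$ is estimated consistently. On this set the limit in Fact 1(b) is uniformly continuous in the weights near $w(\lambda_i)$, so a fine enough grid loses at most $\epsilon/3$. The procedure is rotation equivariant, so its success probability does not depend on $U$. This proves (a) and (b).

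### Stage 4: Location of the endpoints

Condition (2) involves $\gamma^{\boldsymbol\lambda}$ only on $[0,t_{\boldsymbol\lambda}]$. If this path ends before $t_{\boldsymbol\lambda}$, its endpoint is the least element of $\mathcal P_{\boldsymbol\lambda}$, which is an extreme point. Otherwise we may redirect it after $t_{\boldsymbol\lambda}$, along a segment, to any point of $\mathcal P_{\boldsymbol\lambda}$.

By (1), the target imposes at most $m=m(\boldsymbol\lambda)$ linear inequalities on the endpoint. Maximize the linear function in one of them over $\mathcal P_{\boldsymbol\lambda}$, subject to the others, and take an extreme solution. It satisfies all the inequalities.

Suppose it lay in the relative interior of a face of $\mathcal P_{\boldsymbol\lambda}$ of dimension at least $m$. Some nonzero direction in that face would leave the other $m-1$ linear functions unchanged. Moving both ways along this direction contradicts extremality. This proves (c). □

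## VII. Proof of Theorem 2

Put $G^\star(s):=\max_{c\in\mathcal P}G_c(s)$. This function decreases continuously and strictly from $T^\star$ to $0$. If $\rho^\star(\lambda)>0$ and $s=\lambda\rho^\star(\lambda)$, then (1) gives

$$\lambda(\lambda-s)G^\star(s)=1,\qquad\bar r(c,\lambda)\ge\rho^\star(\lambda)\iff G_c(s)\ge G^\star(s).\tag{9}$$

**Part (a).** For $g\in(0,1]$, define $s_g$ by $G^\star(s_g)=gT^\star$. Let $c^g$ be the first extreme point of $\mathcal P$, in a fixed order, that maximizes $G_c(s_g)$. Since $G_c$ is decreasing,

$$T(c^g)\ge G_{c^g}(s_h)\ge gT^\star\qquad\text{for }g\le h\le1.\tag{10}$$

All scenarios will follow a common curve. It runs straight from $0$ to $\Gamma(1/e)$, and then along

$$\Gamma(h):=\int_{1/e}^1(1+\ln g)\,c^g\,\frac{dg}g+\int_{1/e}^hc^g\,\frac{dg}g,\qquad\frac1e\le h\le1.$$

Because $\int_{1/e}^1(1+\ln g)\,dg=1/e$, (10) gives $T(\Gamma(h))\ge hT^\star$.

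If $\rho^\star(\lambda_i)>0$, define $h$ by $s_h=\lambda_i\rho^\star(\lambda_i)$. Then $hT^\star>\lambda_i^{-2}$ by (9). If $\rho^\star(\lambda_i)=0$, set $h=1$. With $\bar h=\max\{h,1/e\}$, the path for this scenario follows the curve to $\Gamma(\bar h)$ and then goes straight to

$$c:=\Gamma(\bar h)+\ln(1/\bar h)\,c^h.$$

We check three properties.

*(Feasibility.)* The point $c$ is a nonnegative combination of points of $\mathcal P$ with total coefficient $\frac12+(1+\ln\bar h)-\ln\bar h=\frac32$. So $c\in\frac32\mathcal P$.

*(Recovery.)* If $h\le1/e$, then $c\succeq c^h$. Otherwise, keeping only the terms with $g\le h$ and using (10),

$$G_c(s_h)\ge T^\star\Big[\int_{1/e}^h(2+\ln g)\,dg-h\ln h\Big]=hT^\star.$$

In both cases (9) shows that the oracle target is met.

*(Condition (2).)* Two scenarios have the same path if their $i$th variances coincide or both have $\rho^\star=0$. Otherwise, say $\lambda_i>\mu_i$ and $\lambda_i^{-2}<T^\star$. They separate by time $\lambda_i^{-2}$, and both paths stay on the common curve beyond that time.

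Theorem 1, applied to $\frac32\mathcal P$, proves (a).

**Instances for parts (b) and (c).** Fix $0<g_1<\dots<g_L=1$ and a small $\eta>0$. Give source $\ell$ noise variance $v_\ell=\eta^{2\ell-1}$ and cost $1/(g_\ell v_\ell^2)$. Describe a design by the amounts $x_\ell$ spent on the sources, and let $\mathcal P$ be given by $\sum_\ell x_\ell\le1$. Then

$$G_x(s)=\sum_\ell\frac{g_\ell x_\ell}{1+s/v_\ell},\qquad T(x)=\sum_\ell g_\ell x_\ell.$$

Let $\lambda^{(j)}$ be the positive root of $\lambda(\lambda-\eta^{2j})G^\star(\eta^{2j})=1$, and take $\Lambda=\{\lambda^{(1)},\dots,\lambda^{(L)}\}$. As $\eta\to0$,

$$G_x(\eta^{2j})\to\sum_{\ell\le j}g_\ell x_\ell,\qquad G^\star(\eta^{2j})\to g_j,\qquad(\lambda^{(j)})^{-2}\to g_j,$$

uniformly for bounded $x$. By (9), a bounded design that matches the oracle at $\lambda^{(j)}$ satisfies

$$\sum_{\ell\le j}g_\ell x_\ell\ge g_j-o(1).\tag{11}$$

**Part (b).** Take $g_j=(1-1/L)^{L-j}$ and $g_0=0$. Suppose the oracle target is attainable under $\alpha\mathcal P$ along a sequence $\eta\to0$. Theorem 1 supplies plans, whose paths are uniformly Lipschitz in the coordinates $x$. Along a subsequence they converge to paths $\gamma^1,\dots,\gamma^L$ whose endpoints $x^j$ satisfy

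$$\sum_\ell x^j_\ell\le\alpha,\qquad\sum_{\ell\le j}g_\ell x^j_\ell\ge g_j,\qquad x^j\succeq\gamma^j(g_j)=\gamma^L(g_j).$$

In particular, $\gamma^L$ runs at least until time $1$. Its increments $\Delta^m=\gamma^L(g_m)-\gamma^L(g_{m-1})\succeq0$ thus have $\sum_\ell g_\ell\Delta^m_\ell=g_m-g_{m-1}$.

Put $W_{\ell j}=1/g_\ell-\mathbf 1\{\ell\le j\}/g_j\ge0$. For every $j$,

$$\alpha-1\ge\sum_\ell g_\ell x^j_\ell W_{\ell j}\ge\sum_{m\le j}\sum_\ell g_\ell\Delta^m_\ell W_{\ell j}.\tag{12}$$

Summing the geometric series gives

$$\frac1L\sum_{j\ge m}W_{\ell j}=\frac{L-m+1}{Lg_\ell}-\frac1{g_{\max\{\ell,m\}}}+1-\frac1L\ \ge\ 1-\frac1L-\frac{m-1}{Lg_m},$$

since the middle expression is smallest at $\ell=m$. Average (12) over $j$, and use $g_m-g_{m-1}=g_m/L$ for $m\ge2$:

$$\alpha-1\ge1-\frac1L-\sum_{m=2}^L\frac{m-1}{L^2}=\frac12-\frac1{2L}.$$

Any smaller $\alpha$ therefore fails once $\eta$ is small enough.

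**Part (c).** Take $g_j=R^{j-L}$ with $R$ large. By Lemma 5 and continuity, a fixed design that attains the oracle target satisfies (11) for every $j$. If it costs at most $L$, then

$$x_j\ge1-L/R-o(1)\qquad\text{for every }j.\tag{13}$$

Its cost thus exceeds any given $\alpha<L$ once $R$ is large and $\eta$ is small. □

**Sharpness in Corollary 3(b).** Use the instance of part (c) with $k=L=m\ge2$, known variances $\lambda^{(1)}>\dots>\lambda^{(L)}$ and budget $L$. Let the target for component $j$ be the oracle recovery under budget $1$. The sum of the $L$ oracle designs meets this target. By (13), every design that meets it uses all $L$ sources. No such design lies in a face of the budget simplex of dimension below $L-1$. □
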